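# Sufficiency and Separability by Taking a Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

When can the distribution of a variable be computed from the marginals of its parents alone? Pfeffer's theorem answers that this happens exactly when its conditional distribution is a mixture of conditional distributions that each consult one parent. This paper gives a proof in a few lines. One component of the mixture is the minimum of the conditional probability table over one parent, and the other is what remains. Both are nonnegative by definition, so the delicate step of the earlier proofs is not needed. The argument also gives all possible mixture weights, and extends to many parents and to conditional separability.

## 1 Introduction

Pfeffer [Pfe01] calls the parents of a variable *sufficient* if their marginals determine its distribution. He calls a conditional distribution *separable* if it is a convex combination of single-parent conditional distributions. His main theorem says that the two properties coincide. It underlies his method for exact prediction in dynamic Bayesian networks by propagating marginals.

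It is easy to see that sufficiency makes the table a sum of single-parent terms. The difficulty is to make those terms nonnegative. The original proof omits this check, and Pfeffer later expressed doubt about that proof [Pfe06]. Section 2.1 shows that its construction can indeed produce negative probabilities. The theorem is nevertheless true. The simplest correct proof I know in the literature is Asavathiratham's [Asa06], which finds a signed decomposition by linear algebra and then repairs the signs one column at a time.

The proof given here never forms a signed decomposition. It rests on the splitting

$$P(z \mid xy) \;=\; \min_{y'} P(z \mid xy') \;+\; \Big(P(z \mid xy) - \min_{y'} P(z \mid xy')\Big).$$

For any table, both terms are nonnegative and the first does not depend on $y$. Sufficiency is used once, to show that the second does not depend on $x$.

For fixed $x$, this is Doeblin's classical splitting of a stochastic matrix into the part common to all its rows and a remainder (see [CL10]). My contribution is the observation that it already separates the two parents. No outside result is used in the proofs.

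## 2 Sufficiency and Separability

As in [Pfe01], all variables take finitely many values. Fix a conditional distribution $P(Z \mid XY)$. A joint distribution $q$ over $XY$ has marginals $q_X$ and $q_Y$, and induces the distribution $\Phi^P(q) = \sum_{xy} q(xy)\,P(Z \mid xy)$ over $Z$. Write $\delta_{xy}$ for the point mass at $(x,y)$.

**Definition 2.1:** $X$ and $Y$ are *sufficient* for $Z$ (under $P$) if $\Phi^P(q)$ is determined by $q_X$ and $q_Y$. ∎

**Definition 2.2:** $P(Z \mid XY)$ is *separable* if it equals $\gamma P_X(Z \mid X) + (1-\gamma) P_Y(Z \mid Y)$ for some weight $\gamma \in [0,1]$ and some conditional distributions $P_X$ and $P_Y$. ∎

**Theorem 2.3** ([Pfe01, Theorem 2.3]): *Sufficiency of $X$ and $Y$ for $Z$ is equivalent to separability of $P(Z \mid XY)$.*

**Proof:** If $P$ is separable, then $\Phi^P(q) = \gamma \sum_x q_X(x) P_X(Z \mid x) + (1-\gamma) \sum_y q_Y(y) P_Y(Z \mid y)$, which involves only the marginals.

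Conversely, assume sufficiency. The distributions $\frac12(\delta_{xy} + \delta_{x'y'})$ and $\frac12(\delta_{xy'} + \delta_{x'y})$ have the same marginals, so they give each $z$ the same probability. That is,

$$P(z \mid xy) - P(z \mid xy') \;=\; P(z \mid x'y) - P(z \mid x'y'). \tag{1}$$

Define the nonnegative quantities

$$a(z,x) = \min_{y'} P(z \mid xy'), \qquad b(z,y) = P(z \mid xy) - a(z,x).$$

Maximizing both sides of (1) over $y'$ shows that $b$ does not depend on $x$, as the notation claims. Summing over $z$ gives

$$\sum_z a(z,x) \;=\; 1 - \sum_z b(z,y) \qquad \text{for all } x, y.$$

The left side is free of $y$ and the right side is free of $x$, so both equal a constant $\gamma \in [0,1]$. Take $P_X = a/\gamma$ and $P_Y = b/(1-\gamma)$. (If a denominator is zero, so is its numerator, and any conditional distribution serves.) ∎

Intuitively, $a(z,x)$ is the probability that $x$ guarantees to the outcome $z$, whatever $Y$ does. The proof credits all of it to $X$.

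This also shows which weights are possible. For separable $P$, let

$$\gamma_X = \sum_z \min_y P(z \mid xy), \qquad \gamma_Y = \sum_z \min_x P(z \mid xy).$$

Both are constants, by the proof and its mirror image. Every separation satisfies $\gamma P_X(z \mid x) \le \min_y P(z \mid xy)$, so $\gamma \le \gamma_X$, and likewise $1-\gamma \le \gamma_Y$. The proof and its mirror image attain these two bounds. Convex combinations of the two resulting pairs $(a,b)$ attain everything between them. The possible weights therefore form exactly the interval $[1-\gamma_Y,\ \gamma_X]$.

With more parents, we split off one at a time. Call $X_1, \ldots, X_n$ sufficient if $\Phi^P(q)$ is determined by the $n$ marginals of $q$.

**Corollary 2.4:** *$X_1, \ldots, X_n$ are sufficient for $Z$ exactly when $P = \sum_i \gamma_i P_i(Z \mid X_i)$ for conditional distributions $P_i$ and nonnegative weights $\gamma_i$ with sum 1.*

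**Proof:** A mixture gives sufficiency as before. For the converse, use induction on $n$, the case $n=1$ being trivial. The compound variable $X = (X_1, \ldots, X_{n-1})$ and $Y = X_n$ are sufficient, so $P = \gamma P_X + (1-\gamma) P_Y$. If $\gamma = 0$ we are done. Otherwise fix a value $y$. For every distribution $q$ over $X$,

$$\Phi^P(q \times \delta_y) = \gamma\, \Phi^{P_X}(q) + (1-\gamma) P_Y(Z \mid y).$$

Hence $X_1, \ldots, X_{n-1}$ are sufficient under $P_X$, and the induction hypothesis decomposes $P_X$. ∎

### 2.1 Comparison to Other Proofs

Identity (1) comes from Pfeffer's proof, where it is derived in essentially the same way. The arguments then diverge. Pfeffer selects the value $z_1$ whose probability varies most, and a base point $(x_1,y_1)$ where that probability is least. He sets $\gamma = \alpha^*/(\alpha^* + \beta^*)$, where $\alpha^*$ and $\beta^*$ are the largest increases in the probability of $z_1$ obtainable by changing $x_1$ and $y_1$ respectively. He then takes

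$$P_X(z \mid x) = P(z \mid x_1y_1) + \tfrac{1}{\gamma}\big(P(z \mid xy_1) - P(z \mid x_1y_1)\big).$$

A weight tuned to one value of $Z$ need not suit the others. Consider the following table.

| $xy$ | $z=1$ | $z=2$ | $z=3$ |
|---|---|---|---|
| 00 | 0 | 3/6 | 3/6 |
| 01 | 2/6 | 4/6 | 0 |
| 10 | 3/6 | 0 | 3/6 |
| 11 | 5/6 | 1/6 | 0 |

His construction selects $z_1 = 1$, base point $00$ and $\gamma = 3/5$, and yields $P_X(2 \mid 1) = -1/3$. Yet the table is separable. Taking minima gives $\gamma = 1/2$, with rows $(0,1,0)$ and $(1,0,0)$ for $P_X$, and rows $(0,0,1)$ and $(\frac23,\frac13,0)$ for $P_Y$. Since $\gamma_X = \gamma_Y = 1/2$, no other weight works.

Asavathiratham [Asa06] treats the table as a matrix $C$ and introduces a matrix $B$ that computes marginals. His proof has four stages:

1. Splitting null vectors into positive and negative parts turns sufficiency into an inclusion of null spaces.
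2. Duality gives $C = BF$ for a matrix $F$ that may have negative entries.
3. A case analysis shows that each offending column of $F$ can be made nonnegative by adding a suitable null vector of $B$.
4. A description of the null space of $B$, quoted from his thesis, yields the weight.

One could shorten the first two stages by using (1), but there would still be a signed decomposition to construct and then to repair. The proof above reads the final components directly off the table. It needs no linear algebra, base point or sign analysis, and its result corresponds to an extreme choice of Asavathiratham's shifts.

Pfeffer's doubt in [Pfe06] arose because he could not show directly that a separation with an arbitrary real weight can be replaced by one with weight in $[0,1]$. Any such separation satisfies (1), so the formulas for $a$ and $b$ give the replacement explicitly.

Minima have been used in related ways elsewhere. Tank, Fox and Shojaie [TFS17] start from a given mixture and move the minima of its components into an intercept, to make the parameters identifiable. Oreshkov, Costa and Brukner [OCB12] shift the terms of a signed decomposition by their minima, to show that classical two-party processes are mixtures of causally ordered ones. Both adjust a decomposition already in hand, whereas here the minimum is applied to the table itself and produces the decomposition.

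## 3 Conditional Separability

Now let the parents form two sets $\mathbf X$ and $\mathbf Y$ that may overlap. Put $\mathbf W = \mathbf X \cap \mathbf Y$, $\mathbf U = \mathbf X - \mathbf W$ and $\mathbf V = \mathbf Y - \mathbf W$. Write $P^{\mathbf w}$ for the table obtained from $P$ by fixing $\mathbf W = \mathbf w$. A family of sets is sufficient if the marginals of $q$ over those sets determine $\Phi^P(q)$.

**Definition 3.1:** $P$ is *conditionally separable* given $\mathbf W$ if every $P^{\mathbf w}(Z \mid \mathbf{UV})$ is separable, with $\mathbf U$ and $\mathbf V$ regarded as single variables. ∎

**Theorem 3.2** ([Pfe01, Theorem 3.2]): *Sufficiency of $\mathbf X$ and $\mathbf Y$ for $Z$ is equivalent to conditional separability of $P$ given $\mathbf W$.*

**Proof:** Assume sufficiency. For distributions concentrated on $\mathbf W = \mathbf w$, the marginals over $\mathbf U$ and $\mathbf V$ determine those over $\mathbf X$ and $\mathbf Y$. So $\mathbf U$ and $\mathbf V$ are sufficient under $P^{\mathbf w}$, and Theorem 2.3 applies.

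Conversely, conditional separability writes $P(z \mid \mathbf{uvw})$ as a function of $\mathbf{uw}$ plus a function of $\mathbf{vw}$. Their expectations under $q$ are determined by $q_{\mathbf X}$ and $q_{\mathbf Y}$. ∎

Pfeffer also states, without proof, a hierarchical version for sets $\mathbf X_1, \ldots, \mathbf X_n$. A *tree representation* is a rooted tree $T$ with one leaf per set. Each variable is located at the lowest common ancestor of the leaves whose sets contain it. The representation is *complete* if each variable belongs to every set beneath its location.

Let $\mathbf W$ now denote the variables located at the root, and $\mathbf U_k$ those located in its $k$-th subtree $T_k$. The table $P$ is *$T$-separable* if $T$ is a leaf, or if every $P^{\mathbf w}$ is a mixture $\sum_k \gamma_k^{\mathbf w} P_k^{\mathbf w}(Z \mid \mathbf U_k)$ in which each $P_k^{\mathbf w}$ is $T_k$-separable.

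**Theorem 3.3:** *If $\mathbf X_1, \ldots, \mathbf X_n$ are sufficient for $Z$, then $P$ is $T$-separable for every tree representation $T$. Conversely, $T$-separability for a complete $T$ implies sufficiency.*

**Proof:** Both parts use induction on the height of $T$, and are trivial for a leaf. Note that the $\mathbf U_k$ are disjoint. Also, $T_k$ is a tree representation of the family $\mathcal F_k$ of sets $\mathbf X_i - \mathbf W$ with leaves in $T_k$, whose union is $\mathbf U_k$.

Assume sufficiency and fix $\mathbf W = \mathbf w$. The marginals over the $\mathbf U_k$ then determine those over the $\mathbf X_i$, so Corollary 2.4 writes $P^{\mathbf w}$ as a mixture of tables $P_k^{\mathbf w}(Z \mid \mathbf U_k)$. If $\gamma_k^{\mathbf w} > 0$, fixing all variables outside $\mathbf U_k$ shows, as in that corollary, that $\mathcal F_k$ is sufficient under $P_k^{\mathbf w}$. If $\gamma_k^{\mathbf w} = 0$, choose $P_k^{\mathbf w}$ to ignore its parents, and the same holds. By induction, $P_k^{\mathbf w}$ is $T_k$-separable.

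For the converse, it is enough to show that each $P(z \mid \cdot)$ is a sum of functions of the individual sets $\mathbf X_i$. Each $T_k$ is complete, so by induction $P_k^{\mathbf w}(z \mid \cdot)$ is a sum of functions of the sets in $\mathcal F_k$. Multiplying by $\gamma_k^{\mathbf w}$ and letting $\mathbf w$ vary gives functions of the sets $\mathbf X_i \cup \mathbf W$. By completeness, $\mathbf X_i \cup \mathbf W = \mathbf X_i$. ∎

The statement in [Pfe01] does not assume completeness, but the converse can fail without it. Take Boolean variables and the sets $\{A,B\}$, $\{B,C\}$ and $\{A,C\}$. In any tree representation, fixing the variables at the first branching node leaves at most one variable free, so every table is $T$-separable. However, these sets are not sufficient for $Z = A \oplus B \oplus C$, because the uniform distributions on even and on odd assignments have the same pairwise marginals. Pfeffer's hierarchical decompositions of temporal models use complete representations, so this example does not affect them.

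## 4 Conclusions

Sufficiency says that changing $x$ adds a constant to the function $y \mapsto P(z \mid xy)$. The height of this function above its own minimum therefore depends only on $y$ and $z$, while the minimum depends only on $x$ and $z$. After normalization, these two nonnegative quantities are the components of the mixture. The versions for many parents, overlapping sets and hierarchies follow by fixing variables and repeating this step.
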